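# Successor Features of One Random Policy Encode Model Reductions without One-hot Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A central problem in reinforcement learning is deciding which states can be treated as the same. Lehnert and Littman showed that a representation that predicts rewards and its own successor features merges only bisimilar states, provided its features are one-hot. This paper removes that restriction and makes three contributions. First, it shows that for arbitrary bounded features and arbitrary decoders, the successor features of one randomly perturbed policy almost surely decide whether a reward-preserving representation is a model reduction. The only condition is that the latent states at which actions have no effect be affinely independent. Neither this condition nor the randomness can be dropped. Second, it shows that under an action gap, a prediction error $\varepsilon$ certifies a transition error $O(\sqrt{k}\,\varepsilon)$, where $k$ is the latent branching factor. This rate is optimal and does not depend on the feature dimension or the number of latent states. Third, it extends both guarantees to representations that are learned after the policies are drawn.

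**Keywords:** Reinforcement Learning, Successor Features, Model Reductions, Bisimulation, Random Policies

## 1. Introduction

A reinforcement-learning (RL) agent that compresses its state space must keep the information needed for planning. A model reduction (Givan et al., 2003) does so exactly: merged states have equal rewards and equal distributions over next latent states. This definition compares distributions, whereas temporal-difference methods estimate expectations. It is therefore useful to know when expectations are enough.

Successor features (SFs) are expected discounted sums of future feature vectors (Dayan, 1993; Barreto et al., 2017). The main theorem of Lehnert and Littman (2019, Theorem 2) states that a one-hot representation that predicts rewards and its own SFs is a model reduction. The journal version keeps the one-hot assumption (Lehnert and Littman, 2020). The argument relies on the fact that the mean of a one-hot vector lists its whole distribution, so it uses one dimension per latent state and excludes continuous latent spaces. For general encoders, Ni et al. (2024) classify SF prediction as only a weak version of predicting the next latent distribution.

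This paper shows that the missing information can come from the policy. A small random perturbation of the action probabilities weights each latent state differently, so two different latent distributions almost never produce the same SFs. A single scalar feature can then certify a model reduction with a continuum of latent states. We determine when this argument applies, obtain the one-hot theorem as a special case, and give matching upper and lower bounds in the presence of approximation errors.

## 2. Representations, Policies, and Successor Features

We consider a Markov decision process (MDP) with a standard Borel state space $\mathcal S$, a finite set $\mathcal A$ of $A$ actions, a transition kernel $p$, a bounded expected reward $r(s,a)$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. All functions are Borel, and $\|\cdot\|$ is the Euclidean norm.

A *representation* is a map $\phi:\mathcal S\to[-1,1]^n$, and any bounded features can be rescaled to this form. Its *latent states* are the points of $Z=\phi(\mathcal S)$. Two states are *aliased* if $\phi_s=\phi_{\tilde s}$. A function of the state, and possibly of an action, *factors* if it agrees on aliased states. A bounded function that factors is a bounded Borel function of $\phi_s$, by Lusin's separation theorem (Kechris, 1995, Section 14).

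An *abstract policy* specifies probabilities $\pi(a|z)$ for $z\in[-1,1]^n$. It is *exploratory* if all of them are positive. For a bounded scalar or vector function $c$, let

$$\psi_c^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t c(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big].$$

The choice $c=r$ gives $Q^\pi$, and $c=\phi$ gives the SFs $\psi^\pi$. An *SF decoder* for $\pi$ is a bounded function $f$ such that, for all $s$ and $a$,

$$f(\phi_s,a)=\phi_s+\gamma\,\mathbb E\Big[\sum_b\pi(b|\phi_{s'})f(\phi_{s'},b)\,\Big|\,s,a\Big].\tag{1}$$

The Bellman equation has a unique bounded solution, so a decoder exists exactly when $\psi^\pi$ factors. Lehnert and Littman use linear decoders $f(z,a)=F_a^\top z$. We allow any decoder.

## 3. Random Policies Make Successor Features Encode Model Reductions

Section 3.1 explains why general features can fail, and Section 3.2 presents the main theorem. Section 3.3 shows that its hypotheses are needed. Sections 3.4 and 3.5 treat approximate and learned representations. All proofs are in Appendix A.

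### 3.1 Model Reductions and Passive Latent States

Let $p_\phi(\cdot|s,a)$ denote the law of the next feature vector $\phi_{s'}$.

**Definition 1 (Model Reduction).** A representation is a *model reduction* if $r$ factors and $p_\phi(E|s,a)$ factors for every Borel set $E$.

Aliasing is then a bisimulation relation, so $\phi$ is a model feature in the terminology of Lehnert and Littman.

To see what can go wrong, take four states $s_+,s_-,s_0,\tilde s_0$ with scalar features $1,-1,0,0$ and reward $r(s,a)=\phi_s$. The action *reset* always leads to $s_0$. The action *hold* leaves the state unchanged, except at $\tilde s_0$, where it leads to $s_+$ or $s_-$ with equal probability. The uniform policy has the exact linear decoder

$$f(z,\text{hold})=\frac{2+\gamma}{2-\gamma}\,z,\qquad f(z,\text{reset})=z.$$

Nevertheless, $Q^*(s_0,\text{hold})=0$ while $Q^*(\tilde s_0,\text{hold})=\gamma^2H/2$.

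Now let the policy hold with probability $p_\pm$ at feature $\pm1$. Then

$$\psi^\pi(\tilde s_0,\text{hold})-\psi^\pi(s_0,\text{hold})=\frac\gamma2\Big(\frac1{1-\gamma p_+}-\frac1{1-\gamma p_-}\Big).$$

Every policy with $p_+\ne p_-$ exposes the faulty merge, because the choice of action matters at $s_\pm$. The next definition collects the latent states where it does not.

**Definition 2 (Passive Latent States).** A latent state $z\in Z$ is *$c$-passive* if $\psi_c^\pi(s,a)$ is independent of $a$ for every $s$ with $\phi_s=z$ and every abstract policy $\pi$. We write $D_c$ for the set of these states and $D=D_\phi$.

### 3.2 Removing the One-hot Assumption

Fix an exploratory abstract policy $\pi_0$ and a number $\rho>0$. Let $m_1,m_2,\dots$ enumerate the monomials in $n$ variables. Draw independent numbers $\xi_{j,a}$ uniformly from $[-\rho2^{-j},\rho2^{-j}]$ and set

$$\pi_\xi(a|z)\propto\pi_0(a|z)\exp\Big(\sum_j\xi_{j,a}m_j(z)\Big).\tag{2}$$

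Every probability changes by a factor of at most $e^{2\rho}$, so the perturbation can be arbitrarily small. The first lemma lets this one policy stand in for all abstract policies.

**Lemma 1 (One Policy Tests All Policies).** Let $L(\pi)$ be a fixed finite linear combination of coordinates of the vectors $\psi_c^\pi(s,a)$. If $L(\pi)\neq0$ for some abstract policy, then $L(\pi_\xi)\ne0$ almost surely.

For aliased states $s,\tilde s$ and an action $a$, define the signed measure

$$\nu^\pi(E)=\psi^\pi_{1_E\circ\phi}(s,a)-\psi^\pi_{1_E\circ\phi}(\tilde s,a).$$

This is the difference of two discounted latent occupancies. Its total mass is zero, and its first moment is $\psi^\pi(s,a)-\psi^\pi(\tilde s,a)$.

**Lemma 2 (Differences Lie on Passive States).** Suppose $\psi_c^\pi$ factors for every abstract policy. Then $\nu^\pi(E)=0$ for every aliased pair, action, abstract policy, and Borel set $E$ disjoint from $D_c$.

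**Lemma 3 (Occupancies Determine Transitions).** Suppose that for one abstract policy, $\nu^\pi=0$ for all aliased pairs and actions. Then $p_\phi$ factors.

These lemmas lead to the main theorem.

**Theorem 1 (SFs Encode Model Reductions).** Let $\phi:\mathcal S\to[-1,1]^n$ be any representation through which $r$ factors.

1. Suppose $D$ is affinely independent. With probability one, an SF decoder for $\pi_\xi$ exists if and only if $\phi$ is a model reduction.
2. If all of $Z$ is affinely independent, the same equivalence holds for every abstract policy.

Part 2 contains Theorem 2 of Lehnert and Littman (2019). Part 1 places no restriction on the number or geometry of the non-passive latent states. Its condition always holds if $|D|\le2$.

The condition can also be verified from the fitted decoder, because $D$ is contained in $\{z\in Z:f(z,\cdot)\text{ is constant}\}$. Almost surely, therefore, a decoder for which this set is affinely independent certifies a model reduction.

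Applying the same lemmas to $c=r$ gives a model-free counterpart.

**Theorem 2 (One Q-function Suffices).** For any representation, the following hold with probability one. If $Q^{\pi_\xi}$ factors, then $Q^*$ factors. If $|D_r|\le1$, then $Q^{\pi_\xi}$ factors if and only if $\phi$ is a model reduction.

### 3.3 Necessity of the Hypotheses

**Proposition 1 (Counterexamples).** In each of the following cases there are a finite MDP and a representation, with rewards linear in $\phi$, that alias two non-bisimilar states.

1. For any finite affinely dependent set $Y\subset[-1,1]^n$, one can arrange that $D=Y$ and that every abstract policy has an SF decoder.
2. For $A\ge2$ and any finite list of abstract policies, one can arrange that $D=\emptyset$ and that every listed policy has an SF decoder.

Thus no affine dependence among passive states can be allowed in general, and no fixed finite list of policies can replace the random one.

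The first obstruction disappears if the learner may use a state-dependent discount, as in general value functions (Sutton et al., 2011). This variant also covers MDPs with a single action.

**Proposition 2 (Random Discounts).** Let $\phi$ be any representation through which $r$ factors, and let $\pi$ be any abstract policy. Draw a standard Gaussian $(\theta_0,\theta)\in\mathbb R^{1+n}$ and set $\beta(z)=\gamma/(1+e^{-\theta_0-\theta^\top z})$. Replace $\gamma$ in Eq. (1) by $\beta(\phi_{s'})$ inside the expectation. With probability one, the resulting equation has a bounded solution if and only if $\phi$ is a model reduction.

### 3.4 Approximate Successor Features

In this section $A\ge2$, the set $Z$ is a finite subset of the unit ball, and every $p_\phi(\cdot|s,a)$ has at most $k$ atoms. One latent state may be designated *terminal*, provided no transition leaves it. The transition error of $\phi$ is

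$$\Delta=\sup_{\phi_s=\phi_{\tilde s},\ a}\big\|p_\phi(\cdot|s,a)-p_\phi(\cdot|\tilde s,a)\big\|_1.$$

We now perturb the policy independently at each latent state. Fix $0<\rho\le1/(4AH)$, draw independent $x_{z,a}\in[-1,1]$ with density $q(x)=\frac{15}{16}(1-x^2)^2$, and set

$$\pi_x(a|z)=\frac1A+\rho\Big(x_{z,a}-\frac1A\sum_bx_{z,b}\Big).\tag{3}$$

**Definition 3 (Certificate).** A function $f$ is an *$(\varepsilon,g)$-certificate* for a policy if the two sides of Eq. (1) differ in norm by at most $\varepsilon$ for all $s,a$, and every non-terminal $z$ satisfies

$$\max_a\Big\|f(z,a)-\frac1A\sum_bf(z,b)\Big\|\ge g.$$

**Theorem 3 (Approximate Model Reductions).** Let $0<\varepsilon\le g/(4H)$ and

$$C=\min\Big\{\frac{64\,AkH}{\gamma\rho g},\ \frac{1536\sqrt{Ak}\,H^2}{\gamma\rho g^2}\Big\}.$$

If $\Delta>0$, an $(\varepsilon,g)$-certificate for $\pi_x$ exists with probability at most $C\varepsilon/\Delta$. Hence, with probability at least $1-\delta$, the existence of a certificate implies $\Delta\le C\varepsilon/\delta$.

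The bound does not involve $n$, $|Z|$, $|\mathcal S|$, or the distances between feature vectors. No other way of drawing the policy improves its order $\sqrt k\,\varepsilon$.

**Proposition 3 (Lower Bound).** For every even $k$ there is a set $Z$ of $k+3$ scalar features with the following property. For every $\Delta\in(0,2]$ and every distribution over two-action abstract policies, some MDP and representation onto $Z$ have branching factor at most $k$ and transition error $\Delta$, yet admit an $(H\Delta/\sqrt k,\ \gamma/(2H))$-certificate with probability at least $1/2$.

### 3.5 Learning the Representation

So far $\phi$ has been fixed before the policy is drawn. A union bound extends Theorem 1 to any countable class of representations, still with one policy. Continuous classes and approximate solutions are handled with additional policies.

**Theorem 4 (Learned Representations).**

1. Let $\mathcal S$ be finite, let $\pi_0$ be uniform, and let $w\mapsto\phi^w$ be a real-analytic map from $\mathbb R^d$ to $(-1,1)^{\mathcal S\times n}$. Draw $d+1$ independent policies from Eq. (2). Almost surely, the following holds for all $w$ simultaneously: if $r$ factors through $\phi^w$, its passive set is affinely independent, and every drawn policy has an SF decoder, then $\phi^w$ is a model reduction.
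2. Let $\Phi$ be a finite class of representations satisfying the assumptions of Theorem 3 with common parameters. Draw $\lceil\log_2(|\Phi|/\delta)\rceil$ independent policies from Eq. (3) on the union of their latent spaces. With probability at least $1-\delta$, every $\phi\in\Phi$ that has an $(\varepsilon,g)$-certificate for each drawn policy satisfies $\Delta\le2C\varepsilon$.

Part 1 covers tanh networks and, with $d=n|\mathcal S|$, all feature tables with entries in $(-1,1)$.

## 4. Discussion

Lehnert and Littman (2019, 2020) introduced the link between SFs and bisimulation. The clustering method of Lehnert et al. (2022) also uses one-hot codes. Theorem 1 shows that the gap between SF prediction and distribution prediction described by Ni et al. (2024) closes for a random policy under the stated condition on passive states. Li et al. (2006) show that model reductions preserve Q-functions, and Theorem 2 gives a converse from a single Q-function. The example in Section 3.1 is in the spirit of the separation between action-sequence equivalence and bisimulation by Givan et al. (2003).

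The closest structural result is due to Weisz et al. (2023). They show that an episodic MDP in which the Q-functions of *all* policies are linear becomes a linear MDP once states with nearly equal action values are skipped. Passive states are an exact, vector-valued analogue of their low-range states, and the first step of Lemma 2 parallels their use of differences between policies. Our guarantee needs one policy and no linearity, and it concerns the original MDP with no states skipped. Letcher et al. (2026) identify transition kernels from Q-values for generic rewards, using a number of rewards that grows with the number of successors. Our task is to decide whether latent kernels agree, for which one scalar prediction per state and action can suffice.

Several proof tools are borrowed. Lemma 2 uses the performance-difference identity (Kakade and Langford, 2002). The first bound in Theorem 3 uses a form of the line theorem of Dadashi et al. (2019), and the second uses integration by parts as in Malliavin calculus (Nualart, 2006). The dimension count in Theorem 4 follows Sontag (2002) and Amir et al. (2023).

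The approximate guarantee assumes a finite latent space, an action gap, and a uniform error bound. We claim optimality only in $k$ and $\varepsilon$. The best dependence on $H$, $A$, and $g$ remains open, and we do not address how to find a certificate efficiently.

## 5. Conclusion

One-hot features make an expectation reveal a distribution by storing each probability in its own coordinate. A random policy can replace those coordinates wherever actions have an effect. SFs can therefore certify model reductions with low-dimensional or continuous features, and on finite latent spaces the guarantee degrades at the optimal rate $\sqrt k\,\varepsilon$.

## Appendix A. Proofs

Let $\mathcal B$ be the Banach algebra of bounded complex Borel functions on $\mathcal S$, and let $\mathcal I$ be the closed subalgebra of functions that factor. Define

$$P_av(s)=\mathbb E[v(s')|s,a],\qquad P_\pi=\sum_a\pi(a|\phi)P_a,\qquad G_\pi=(I-\gamma P_\pi)^{-1}.$$

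These operators act coordinatewise on vector functions, and

$$\psi_c^\pi(\cdot,a)=c(\cdot,a)+\gamma P_aV_c^\pi,\qquad V_c^\pi=G_\pi\sum_b\pi(b|\phi)c(\cdot,b).\tag{4}$$

For aliased $s,\tilde s$ and bounded $h$,

$$\int h\,d\nu^\pi=\gamma\big[P_aG_\pi(h\circ\phi)\big](s)-\gamma\big[P_aG_\pi(h\circ\phi)\big](\tilde s).\tag{5}$$

The kernel $p_\phi$ factors exactly when every $P_a$ preserves $\mathcal I$. In that case the Neumann series shows that $G_\pi$ preserves $\mathcal I$. Hence, for a model reduction, $\psi^\pi$ and $Q^\pi$ factor for every abstract policy. This proves the "if" directions of Theorems 1 and 2.

We also use the fact that a nonzero real-analytic function on $\mathbb R^m$ has a Lebesgue-null zero set (Mityagin, 2020).

**Proof of Lemma 1.** Eq. (2) defines a policy for every $\xi\in\ell^1$. The function $\ell(\xi)=L(\pi_\xi)$ is continuous on $\ell^1$ and analytic in any finite set of coordinates. Indeed, by Eq. (4) it is built from bounded linear maps, products, exponentials, and inverses of invertible elements of Banach algebras.

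Suppose $\ell(\xi)=0$ with positive probability. We show that $L$ vanishes at every abstract policy.

Write $\xi_{>m}$ for the coordinates with $j>m$. For each $m$, Fubini's theorem shows that the event "$\ell(\xi)=0$ but $\ell(\cdot,\xi_{>m})\not\equiv0$" is null. So some $\xi\in\ell^1$ satisfies $\ell(\cdot,\xi_{>m})\equiv0$ for all $m$. If $\zeta$ is finitely supported, then $(\zeta_{\le m},\xi_{>m})\to\zeta$ in $\ell^1$, and thus $\ell(\zeta)=0$. Therefore $L$ vanishes whenever the exponents in Eq. (2) are polynomials.

Let $\Lambda_{s,a}=\sum_{t\ge1}2^{-t}\,\mathrm{Law}(s_t|s,a)$ under the uniform policy. Let $\lambda$ be the image under $\phi$ of the sum of these measures over the pairs $(s,a)$ occurring in $L$. We have

$$\psi_c^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\rm unif}\Big[c(s_t,a_t)\prod_{u=1}^tA\,\pi(a_u|\phi_{s_u})\,\Big|\,s,a\Big],\tag{6}$$

and the $t$-th term has norm at most $\gamma^t\sup\|c\|$. By dominated convergence, $L$ is continuous under $\lambda$-almost-everywhere convergence of policies.

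For exploratory $\pi$, each function $\log(\pi(a|\cdot)/\pi_0(a|\cdot))$ is a $\lambda$-almost-everywhere limit of polynomials, by Lusin's theorem and Stone–Weierstrass. Hence $L(\pi)=0$. Every abstract policy is a pointwise limit of exploratory ones. ∎

**Proof of Lemma 2.** Fix aliased $s,\tilde s$ and an action $a$. First let $\pi$ be exploratory, and write $\psi_c^\pi(y,b)=f(\phi_y,b)$. For any abstract $\pi'$,

$$V_c^{\pi'}-V_c^\pi=G_{\pi'}\sum_b(\pi'-\pi)(b|\phi)\,f(\phi,b),$$

as one checks by applying $I-\gamma P_{\pi'}$. Both $\psi_c^\pi$ and $\psi_c^{\pi'}$ factor, so Eqs. (4) and (5) give

$$\int\sum_b(\pi'-\pi)(b|z)f(z,b)\,\nu^{\pi'}(dz)=0.$$

Choose a Borel set $B$, actions $b\ne b'$, and $\eta\in(0,1)$. Obtain $\pi'$ from $\pi$ by moving probability $\eta1_B(z)\pi(b|z)\pi(b'|z)$ from $b'$ to $b$. Divide by $\eta$ and let $\eta\to0$. Since $G_{\pi'}\to G_\pi$ in norm,

$$\int_B\pi(b|z)\pi(b'|z)\big(f(z,b)-f(z,b')\big)\,\nu^\pi(dz)=0.$$

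As $B,b,b'$ are arbitrary, $|\nu^\pi|$ is concentrated on $N_\pi=\{z:f(z,\cdot)\text{ is constant}\}$.

Now let $E$ be a Borel set disjoint from $D_c$, and let $\lambda$ be the image of $\Lambda_{s,a}+\Lambda_{\tilde s,a}$ under $\phi$. By Eq. (6), every $\nu^\pi$ is absolutely continuous with respect to $\lambda$.

Take any $y\in\phi^{-1}(E)$. Since $\phi_y$ is not passive and all $\psi_c^\pi$ factor, some policy makes $\psi_c^\pi(y,\cdot)$ non-constant. By Lemma 1, $\pi_\xi$ does so almost surely. The function $\psi_c^{\pi_\xi}(y,b)$ is continuous in $\xi$ and Borel in $y$, hence jointly measurable. Fubini's theorem gives $\lambda(E\cap N_{\pi_\xi})=0$ almost surely.

It follows that $\nu^{\pi_\xi}(E)=0$ almost surely. Lemma 1, applied with $1_E\circ\phi$ in place of $c$, gives $\nu^\pi(E)=0$ for every abstract policy. ∎

**Proof of Lemma 3.** Write $G=G_\pi$. By Eq. (5), every $P_aG$ preserves $\mathcal I$. So does $G=I+\gamma\sum_a\pi(a|\phi)P_aG$.

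Set $B=I-(1-\gamma^2)G$. The spectrum of $P_\pi$ lies in the closed unit disc. By the spectral mapping theorem, every spectral value of $B$ has the form

$$1-\frac{1-\gamma^2}{1-\gamma w}=\gamma\,\frac{\gamma-w}{1-\gamma w},\qquad|w|\le1,$$

and so has modulus at most $\gamma$. Thus $G^{-1}=(1-\gamma^2)\sum_{j\ge0}B^j$ converges in norm and preserves $\mathcal I$. Therefore $P_a=(P_aG)G^{-1}$ preserves $\mathcal I$. ∎

**Proof of Theorem 1.** For Part 1, suppose $\psi^\pi$ fails to factor for some abstract policy. Apply Lemma 1 to a coordinate in which two aliased states differ. It shows that $\pi_\xi$ almost surely has no decoder.

It remains to show that $\phi$ is a model reduction when all $\psi^\pi$ factor. Fix $\pi$, an aliased pair, and an action. The set $D$ is finite, and $\nu^\pi$ is concentrated on it by Lemma 2. Hence

$$\sum_{z\in D}\nu^\pi(\{z\})=0,\qquad\sum_{z\in D}\nu^\pi(\{z\})\,z=\psi^\pi(s,a)-\psi^\pi(\tilde s,a)=0.$$

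Affine independence forces $\nu^\pi=0$, and Lemma 3 applies.

For Part 2, $\nu^\pi$ is concentrated on $Z$ by definition. The last argument, with $Z$ in place of $D$, then needs only the given policy. ∎

**Proof of Theorem 2.** By Lemma 1, we may assume that $Q^\pi$ factors for every abstract policy. Start policy iteration at an abstract policy and break ties by a fixed order on actions. Every iterate is abstract, and the Q-functions converge uniformly to $Q^*$. Hence $Q^*$ factors.

If $|D_r|\le1$, Lemma 2 shows that $\nu^\pi$ is concentrated on at most one point. Its total mass is zero, so it vanishes. By Lemma 3, $p_\phi$ factors. The function $V_r^\pi=\sum_b\pi(b|\phi)Q^\pi(\cdot,b)$ factors, and therefore so does $r(\cdot,a)=Q^\pi(\cdot,a)-\gamma P_aV_r^\pi$. ∎

**Proof of Proposition 1.** An affinely dependent finite family carries two probability distributions $\lambda^\pm$ with disjoint supports and equal means: normalize the positive and negative parts of a dependence. In both constructions we take $r(s,a)=w^\top\phi_s$, with $w$ chosen so that distinct features have distinct rewards. Two states that move according to $\lambda^+$ and $\lambda^-$ then have different next-reward distributions, so they are not bisimilar.

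*Part 1.* Take $\lambda^\pm$ on $Y$, with common mean $\bar z$. The states are the points of $Y$, each its own feature, and one further state $\tilde s$ aliased with one of them. Under every action, the points of $Y$ move according to $\lambda^+$, and $\tilde s$ moves according to $\lambda^-$. Then $\psi^\pi(s,a)=\phi_s+\gamma H\bar z$ for all $s,a,\pi$, and $D=Y$.

*Part 2.* Let the policies be $\pi_1,\dots,\pi_m$. Take $mn+2$ distinct points as states, each its own feature, and call two of them $z_1,z_2$. From each point, action $a_1$ leads to $z_1$ and all other actions lead to $z_2$. Writing $V^\pi=V_\phi^\pi$,

$$V^\pi(z_1)-V^\pi(z_2)=\frac{z_1-z_2}{1-\gamma\pi(a_1|z_1)+\gamma\pi(a_1|z_2)}\ne0,\tag{7}$$

so none of these states is passive.

The $mn+2$ vectors $(V^{\pi_j}(z))_{j\le m}\in\mathbb R^{mn}$ are affinely dependent, which yields $\lambda^\pm$. Add two states with a common new feature. Under $a_1$ they move according to $\lambda^+$ and $\lambda^-$. Under the other actions both move to one of $z_1,z_2$, chosen so that its value of $V^{\pi_1}$ differs from $\int V^{\pi_1}d\lambda^+$. The two states have equal SFs for each listed policy, and their feature is not passive. ∎

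**Proof of Proposition 2.** Let $\beta$ also denote multiplication by $\beta\circ\phi$. The unique bounded solution on $\mathcal S\times\mathcal A$ is

$$\psi(\cdot,a)=\phi+P_a\beta(I-P_\pi\beta)^{-1}\phi.$$

It is analytic in $(\theta_0,\theta)$, and it factors if $\phi$ is a model reduction.

Otherwise, choose aliased $s,\tilde s$ and an action $a$ with $\mu=p_\phi(\cdot|s,a)-p_\phi(\cdot|\tilde s,a)\ne0$. Then

$$\lim_{\theta_0\to-\infty}\frac{\psi(s,a)-\psi(\tilde s,a)}{\gamma e^{\theta_0}}=\nabla_\theta\int e^{\theta^\top z}\mu(dz).$$

The integral vanishes at $\theta=0$. It does not vanish identically, because a signed measure on a cube is determined by its moments. So its gradient is nonzero somewhere. Some coordinate of $\psi(s,a)-\psi(\tilde s,a)$ is therefore a nonzero analytic function, and is almost surely nonzero. ∎

The proof of Theorem 3 shows that a certificate forces a certain function of the policy to be small. It then bounds the probability of that event in two ways.

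**Proof of Theorem 3.** Fix aliased $s,\tilde s$ and an action $a$ such that the row vector $\mu=p_\phi(\cdot|s,a)-p_\phi(\cdot|\tilde s,a)$ is nonzero. It suffices to prove the bound with $\|\mu\|_1$ in place of $\Delta$. Let $\mathcal E$ be the set of $x$ for which a certificate exists. It is closed, because certificates are uniformly bounded.

*Step 1: A latent MDP.* Choose a representative $s_z$ of each latent state and set $\bar P_b(z,\cdot)=p_\phi(\cdot|s_z,b)$. In this MDP on $Z$, let $G$ be the resolvent matrix, $\bar\psi$ the SFs, and $V(z)=\sum_yG(z,y)\,y$, all under $\pi_x$. Define

$$J(x)=\sum_z\mu(z)V(z),\qquad\nu=\mu G.$$

For an index $i=(z_i,a_i)$, put

$$\omega_i=\gamma\Big(\bar P_{a_i}-\frac1A\sum_b\bar P_b\Big)(z_i,\cdot),\qquad\kappa_i=\omega_iG,\qquad\alpha_i=\sum_y\omega_i(y)V(y).$$

Then $\alpha_i=\bar\psi(z_i,a_i)-\frac1A\sum_b\bar\psi(z_i,b)$. Also $\|\kappa_i\|_1\le2H$ and $\|\alpha_i\|\le2H$.

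Let $f$ be a certificate. Contraction at the representatives gives $\|f(z,b)-\bar\psi(z,b)\|\le H\varepsilon$. Subtracting the approximate equations at $s$ and $\tilde s$ gives

$$\Big\|\sum_{z,b}\mu(z)\pi_x(b|z)f(z,b)\Big\|\le2\varepsilon/\gamma.$$

Set $\tau=2\varepsilon/\gamma+2H\varepsilon=2H\varepsilon/\gamma$. On $\mathcal E$ we obtain

$$\|J\|\le\tau,\qquad\max_b\|\alpha_{(z,b)}\|\ge g-2H\varepsilon\ge g/2\quad\text{for non-terminal }z.\tag{8}$$

Write $\partial_i=\partial/\partial x_i$. Differentiating the inverse gives $\partial_jG=\rho\,G(\cdot,z_j)\kappa_j$, and hence

$$\partial_jJ=\rho\,\nu(z_j)\alpha_j,\qquad\partial_j\nu=\rho\,\nu(z_j)\kappa_j,\qquad\partial_j\alpha_i=\rho\,\kappa_i(z_j)\alpha_j.\tag{9}$$

*Step 2: Localization.* Let $K$ be the set of non-terminal points in the support of $\mu$, so $|K|\le2k$. Since $\mu$ has total mass zero, $\|\mu_K\|_1\ge\|\mu\|_1/2$. The terminal state is absorbing, so $\nu_K=\mu_KG_{KK}$.

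Let $T$ be the first time $t\ge1$ at which the latent chain is in $K$. For $z,y\in K$, set $\Theta(z,y)=\mathbb E_z[\gamma^T;\ T<\infty,\ z_T=y]$. This matrix is substochastic. The Markov property gives $G_{KK}=I+\Theta G_{KK}$, and hence $\mu_K=\nu_K(I-\Theta)$. Therefore, for every $x$,

$$\|\nu_K\|_1\ge\frac{\|\mu\|_1}4,\qquad R:=\|\nu_K\|\ge\frac{\|\mu\|_1}{4\sqrt{2k}}.\tag{10}$$

From now on, $i$ and $j$ range over $K\times\mathcal A$.

*Step 3: The first bound.* By Eq. (9), $\partial_i^2J=2\rho\,\kappa_i(z_i)\,\partial_iJ$. When only $x_i$ varies, $\partial_iJ$ is thus a positive multiple of a fixed vector, and $J$ moves monotonically along a line. Its path inside the ball of radius $\tau$ has length at most $2\tau$. Since $q\le1$,

$$\mathbb E\big[1_{\|J\|\le\tau}\,\|\partial_iJ\|\big]\le2\tau.$$

On $\mathcal E$, Eqs. (8)–(10) give $\sum_i\|\partial_iJ\|\ge\rho g\|\mu\|_1/8$. Summing over the at most $2kA$ indices yields

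$$\Pr(\mathcal E)\le\frac{32\,kA\tau}{\rho g\|\mu\|_1}=\frac{64\,AkH\varepsilon}{\gamma\rho g\|\mu\|_1}.$$

*Step 4: Integration by parts.* Write $q=e^{-U}$. Then $U''(x)=4(1+x^2)/(1-x^2)^2$ and $\mathbb E\,U''(x_i)=10$. Define $\partial_i^*v=U'(x_i)v-\partial_iv$.

Both $q$ and $qU'$ vanish at $\pm1$. For $v,w$ smooth on the closed cube, integration by parts therefore gives

$$\mathbb E[w\,\partial_iv]=\mathbb E[v\,\partial_i^*w],\qquad\mathbb E[\partial_i^*v\,\partial_j^*w]=1_{i=j}\,\mathbb E[U''(x_i)vw]+\mathbb E[\partial_jv\,\partial_iw].\tag{11}$$

Set $u=\nu_K/R$ and $W_i=u(z_i)\alpha_i$. These functions are smooth by Eq. (10), and $\sum_iu(z_i)^2=A$. Eq. (11) and Cauchy–Schwarz imply

$$\mathbb E\Big\|\sum_i\partial_i^*W_i\Big\|^2\le\sum_i\mathbb E\big[U''(x_i)\|W_i\|^2\big]+\sum_{i,j}\mathbb E\|\partial_jW_i\|^2.\tag{12}$$

By Eq. (9), $\partial_ju$ equals $\rho u(z_j)$ times the orthogonal projection of $\kappa_j|_K$ onto $u^\perp$. Thus

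$$\|\partial_ju\|\le2\rho H\,|u(z_j)|.$$

By Grönwall's inequality, varying $x_i$ over $[-1,1]$ changes $u(z_i)^2$ by a factor of at most $e^{8\rho H}\le e<3$. Hence $\mathbb E[U''(x_i)u(z_i)^2]\le30\,\mathbb E[u(z_i)^2]$, and the first sum in Eq. (12) is at most $120AH^2$.

For the second sum, Eq. (9) gives

$$\partial_jW_i=(\partial_ju)(z_i)\,\alpha_i+\rho\,u(z_i)\kappa_i(z_j)\,\alpha_j.$$

For each of the two terms, the squared norms sum over $i,j$ to at most $16\rho^2A^2H^4\le H^2$. The second sum in Eq. (12) is therefore at most $4H^2$, and the whole right-hand side is at most $144AH^2$.

*Step 5: The second bound.* Let $\chi(y)=y/\sqrt{1+\|y\|^2/\tau^2}$, so that $\|\chi\|\le\tau$. Its Jacobian $\chi'$ is symmetric positive definite, with eigenvalues at least $2^{-3/2}$ when $\|y\|\le\tau$. By Eq. (9),

$$X:=\sum_i\big\langle\partial_i(\chi\circ J),W_i\big\rangle=\rho R\sum_iu(z_i)^2\,\alpha_i^\top\chi'(J)\,\alpha_i\ge0.$$

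On $\mathcal E$, Eqs. (8) and (10) give $X\ge\rho g^2\|\mu\|_1/(64\sqrt k)$. Step 4 gives

$$\mathbb EX=\mathbb E\Big\langle\chi(J),\sum_i\partial_i^*W_i\Big\rangle\le12\,\tau H\sqrt A.$$

Markov's inequality now yields

$$\Pr(\mathcal E)\le\frac{1536\sqrt{Ak}\,H^2\varepsilon}{\gamma\rho g^2\|\mu\|_1}.\qquad∎$$

**Proof of Proposition 3.** Let $Z$ consist of $0,\pm1$, and distinct points $y_j^\pm\in(\gamma,1)$ for $j\le k/2$. Each nonzero feature belongs to one state. From these states, $a_1$ leads to $1$ and $a_2$ leads to $-1$.

Two states $s,\tilde s$ have feature $0$, and $a_2$ leads from both to $-1$. Given signs $\sigma_j$, action $a_1$ leads from $s$ to $y_j^\pm$ with probability $(1\pm\sigma_j\Delta/2)/k$, and from $\tilde s$ with probability $(1\mp\sigma_j\Delta/2)/k$. The transition error is $\Delta$.

Let $f$ equal the true SFs at nonzero features, and the average of the SFs of $s$ and $\tilde s$ at $0$. No transition enters feature $0$. With $V=V_\phi^\pi$, the largest error in Eq. (1) is therefore

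$$\frac{\gamma\Delta}{2k}\Big|\sum_j\sigma_j\big(V(y_j^+)-V(y_j^-)\big)\Big|.$$

The values $V(y_j^\pm)$ do not depend on the signs and are bounded by $H$. For independent uniform signs, the mean squared error is at most $H^2\Delta^2/(2k)$. Some fixed choice of signs satisfies the same bound on average over the policy. By Markov's inequality, the error is then at most $H\Delta/\sqrt k$ with probability at least $1/2$.

It remains to check the action gap. Write $p_z=\pi(a_1|z)$ and $B=V(1)-V(-1)$. By Eq. (7), $B=2/(1-\gamma p_1+\gamma p_{-1})$, so $B\ge1$ and $\gamma p_{-1}B\le2\gamma$. At nonzero features, $f(z,a_1)-f(z,a_2)=\gamma B\ge\gamma$. At $0$, this difference is $\gamma$ times an average of terms

$$V(y)-V(-1)=y+1+\gamma(p_y-p_{-1})B\ge1-\gamma.$$

With two actions the gap is half this difference, so it is everywhere at least $\gamma/(2H)$. ∎

**Proof of Theorem 4.** *Part 1.* Fix $s,\tilde s,a$, and let

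$$F(w,\xi)=\|\psi^{\pi_\xi}(s,a)-\psi^{\pi_\xi}(\tilde s,a)\|^2,$$

computed with the representation $\phi^w$. This function is jointly continuous. It is analytic in $w$, because the series in Eq. (2) converges uniformly on the complex unit polydisc.

Let $B$ be the open set of $w$ with $F(w,\cdot)\not\equiv0$. By Lemma 1, each $w\in B$ satisfies $F(w,\xi)\ne0$ almost surely. For $w\notin B$, the same lemma shows that the two SFs agree under every abstract policy.

We claim that after $j$ draws, the common zeros in $B$ are almost surely covered by countably many connected analytic submanifolds of dimension $d-j$. For $j=0$, use $\mathbb R^d$.

Given such a cover, discard the manifolds that miss $B$ and choose a point of $B$ on each remaining one. The next function $F(\cdot,\xi)$ is almost surely nonzero at all chosen points, so it vanishes identically on none of the manifolds. In local coordinates, each of its zeros then has finite order and lies in a set

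$$\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne0\}$$

for some multi-index $\alpha$. The components of these sets form a countable cover of one lower dimension. On manifolds of dimension zero, no zeros remain. This proves the claim and shows that no common zero in $B$ survives $d+1$ draws.

The event that one does survive is Borel, since $B$ is a countable union of compact sets, so Fubini's theorem justifies conditioning on successive draws. Now take the union over the finitely many triples $(s,\tilde s,a)$. Almost surely, for every $w$, if the SFs of the drawn policies factor, then those of all abstract policies do. The proof of Theorem 1 then shows that $\phi^w$ is a model reduction.

*Part 2.* By Theorem 3, a representation with $\Delta>2C\varepsilon$ has a certificate for each independent draw with probability at most $1/2$. It has one for all draws with probability at most $\delta/|\Phi|$. A union bound over $\Phi$ completes the proof. ∎
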